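\documentclass[english]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\onecolumn

\begin{document}

\title{Sharp Lower Bounds on the Settling Time in Adaptive Finite-time and Fixed-time Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the worst-case settling time of a chain of integrators with matched uncertainty $\phi(x)^T\theta$, $|\theta|\le R$, grows with $R$. Let the regressor, the control and the update law vanish at $x=0$ with homogeneous orders $\delta$, $a$ and $b$, where $a<\delta$ and $a$ is at most the degree of a homogeneous finite-time feedback. If a combination of the regressors is positive definite of order exactly $\delta$, then every such controller, of any dimension, needs time at least $cR^{b/(\delta-a)}$. A continuous fixed-time controller with one adjustable parameter attains this order. The gradient scheme of Zimenko, Efimov and Polyakov is slower by a factor of order exactly $R$. For linear plants with unknown coefficients and Euclidean orders $a<1$ and $b$, the infimum of the attainable exponents is $b/(1-a)$. If no orders are imposed, the settling time of these plants can grow arbitrarily slowly. It is nevertheless unbounded for every locally bounded controller that can rest at $x=0$ and has no finite escape there.
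\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{ixed-time} control allows the designer to name a deadline without knowing the initial state \cite{Polyakov}. In adaptive control the state is often measured, and the real unknown is the parameter $\theta$ of the plant. The practical question is then how the deadline depends on $\theta$.

Adaptive finite-time stabilizers with a monotone gain were obtained in \cite{Hong}, \cite{Sun}. Zimenko, Efimov and Polyakov \cite{ZEP} showed that the classical gradient law can be added to a homogeneous finite-time feedback, without any excitation, if the regressor vanishes at the origin to a sufficiently high order. They also stated a fixed-time version that uses a known bound on $|\theta|$. Recent composite designs estimate the parameters in finite time under excitation conditions \cite{CML}. In these works the settling-time estimates depend on the uncertainty. Prescribed-time control removes this dependence by using gains that become unbounded at the deadline \cite{Song}, \cite{Hua}.

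Much less is known in the converse direction, and the review \cite{Bingol} lists the determination of feasible deadlines as an open problem. Limitations of prescribed-time algorithms are studied in \cite{Aldana}. In \cite{AbdelAal} the arrival time is bounded from below through the speed of the closed loop. Such estimates weaken as $|\theta|$ increases, because the plant becomes faster. We know of no published lower bound that grows with $|\theta|$ and applies to dynamic controllers of arbitrary structure.

This paper gives such bounds for the plant of \cite{ZEP}, written as a chain of integrators. Let $\mathcal T(R)$ be the worst settling time over $|\theta|\le R$ and $|x(0)|\le1$.
\begin{itemize}
\item Suppose that a combination of the regressors vanishes at the origin and is either positive definite or has a relative degree there (any nonzero linear form qualifies). Then $\mathcal T(R)\to\infty$ for every locally bounded controller that can rest at $x=0$ and has no finite escape there (Theorem 1).
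\item Let the regressor, the control and the update law have orders $\delta$, $a<\delta$ and $b$ at $x=0$. Under any of the conditions C.1--C.3 below, which cover positive definite and linear uncertainties, $\mathcal T(R)\ge cR^{b/(\delta-a)}$ (Theorem 2). The exponent cannot be increased (Theorem 3 and Corollary 1).
\item Under the homogeneous conditions C.1 or C.2, the gradient scheme of \cite{ZEP} has $\mathcal T(R)$ of order exactly $R^{1+b/(\delta-a)}$. Its hypothesis $\delta>\nu+r_{\max}$ can be relaxed to $\delta>\nu+r_{\min}$, and no further if the settling time is to be locally bounded (Theorem 4).
\end{itemize}

The mechanism is the following. At the distance $h$ from the origin where $Rh^\delta$ overtakes $h^a$, the control cannot hold the plant. Between the solutions that stay closer and those that escape, there is one that remains at this scale without settling. It drives the adaptation at a rate of order at most $h^b$, so the controller needs time of order $h^{-b}$ to react.

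The existence of this solution follows from a connectedness argument in the spirit of Wa\.zewski \cite{Wazewski}. Exceptional solutions of smooth adaptive loops were studied by invariant manifold methods in \cite{Krstic}. The matching controller uses known ingredients: continuous Lyapunov redesign \cite{Corless} and a monotone gain \cite{Hong}, taken to be exponential as in \cite{DADS}.

Sections II and III contain the notation, the class of controllers and auxiliary facts. Section IV proves the lower bounds, gives the matching design and analyzes the gradient scheme. Section V concludes.

\section{Notation}

\begin{itemize}
\item $|\cdot|$ is the Euclidean norm, and $\lceil s\rfloor^\alpha=|s|^\alpha\,\mathrm{sign}(s)$;
\item $\partial_iV=\partial V/\partial x_i$, and $DV(x)f$ is the derivative of $V$ in the direction $f$;
\item $\mathcal K_\infty$ is the class of increasing homeomorphisms of $[0,\infty)$;
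\item a set-valued map is called regular if it is upper semicontinuous with nonempty compact convex values (such a map is bounded on compact sets);
\item $c$ and $C$ are positive constants that may change from line to line. They do not depend on the scales $R$, $\lambda$, $h$ and $M$ used below.
\end{itemize}

\section{Preliminaries}

Consider the plant
\begin{equation}
\dot x=Ax+B\left(\phi(x)^T\theta+u\right),\qquad Ax=(x_2,\dots,x_n,0)^T,\quad B=(0,\dots,0,1)^T, \tag{1}
\end{equation}
where $x\in\mathbb R^n$, $u\in\mathbb R$, the vector $\theta\in\mathbb R^q$ is unknown and $\phi:\mathbb R^n\to\mathbb R^q$ is continuous. Any controllable single-input pair takes this form after a linear change of coordinates and a linear feedback. A controller is a regular map $\mathcal C$ acting by
\begin{equation}
(u,\dot\omega)\in\mathcal C(x,\omega),\qquad \omega\in\mathbb R^p,\quad \omega(0)=\omega_0, \tag{2}
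\end{equation}
with arbitrary $p$. This includes continuous laws, Filippov regularizations of locally bounded discontinuous laws and, through a clock state, time-varying laws. Solutions are absolutely continuous and need not be unique.

\textbf{Definition 1} \textit{The settling time $T_\theta(x_0,\omega_0)\in[0,\infty]$ is the infimum of those $T$ for which every maximal solution of (1), (2) from $(x_0,\omega_0)$ is forward complete and has $x(t)=0$ for $t\ge T$. The worst-case settling time is}
$$
\mathcal T(R,\omega_0)=\sup\{T_\theta(x_0,\omega_0):\ |\theta|\le R,\ |x_0|\le1\}.
$$

Two assumptions describe the controller when its input is $x\equiv0$.

\textbf{(A.1)} The controller can rest: with $x\equiv0$, the inclusion (2) has a solution on $[0,\infty)$ with $u\equiv0$.

\textbf{(A.2)} The controller has no finite escape: with $x\equiv0$ and for each $T$, the solutions $\omega$ of (2) on intervals $[0,t]\subset[0,T]$ are uniformly bounded.

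\subsection{Homogeneity and Orders of a Controller}

Fix $\nu\in(-1,0)$ and put
$$
r_i=1-(n-i)\nu,\qquad D_r(h)=\mathrm{diag}\{h^{r_i}\}_{i=1}^n,\qquad \|x\|_r=\max_i|x_i|^{1/r_i}.
$$
Thus $r_{\min}=r_n=1$ and $r_{\max}=r_1$. The field $Ax+Bu(x)$ is $r$-homogeneous of degree $\nu$ exactly when $u(D_r(h)x)=h^{1+\nu}u(x)$ for all $h>0$.

\textbf{Definition 2} \textit{Let $a,b>0$ and let $\|\cdot\|$ be $|\cdot|$ or $\|\cdot\|_r$. The controller has orders $(a,b)$ at $\omega_0$ if there are $G,K,d,\bar h>0$ and a $C^1$ function $S:\mathbb R^p\to\mathbb R$ such that $\Omega=\{\omega:S(\omega)\le S(\omega_0)+d\}$ is compact and
\begin{equation}
|u|\le G\|x\|^a,\qquad DS(\omega)w\le K\|x\|^b \tag{3}
\end{equation}
whenever $\|x\|\le\bar h$, $\omega\in\Omega$ and $(u,w)\in\mathcal C(x,\omega)$.}

With $S=|\omega-\omega_0|^2$, this holds if $u=O(\|x\|^a)$ and $\dot\omega=O(\|x\|^b)$ near $(0,\omega_0)$. The one-sided form of (3) also admits stable filters and periodic time dependence. Definition 2 implies A.1 and A.2, since for $x\equiv0$ the function $S$ does not increase and $u=0$.

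We say that the regressor has order $\delta>0$ if, for some $c_\phi\ge1$,
\begin{equation}
|\phi(x)|\le c_\phi\|x\|_r^\delta\quad\text{for }\|x\|_r\le1. \tag{4}
\end{equation}
Homogeneity in the bi-limit provides a nominal fixed-time feedback.

\textbf{Lemma 1 \cite[Sections 2 and 4]{APA}} \textit{There are a continuous $u_0$, a positive definite radially unbounded $C^1$ function $V$, and numbers $\mu,c_\Lambda>0$, $0<\alpha_1<1<\alpha_2$, such that
$$
\Lambda(x):=-DV(x)(Ax+Bu_0(x))\ge c_\Lambda\left(V(x)^{\alpha_1}+V(x)^{\alpha_2}\right)\quad\forall x\in\mathbb R^n,
$$
and $|u_0(x)|\le C\|x\|_r^{1+\nu}$, $c\|x\|_r^\mu\le V(x)\le C\|x\|_r^\mu$ for $\|x\|_r\le1$.}

Let $V$ be any continuous, positive definite, radially unbounded function with the last two-sided bound. For $h\in(0,1]$ we have $V\ge ch^\mu$ on $\{\|x\|_r\ge h\}$. Hence there are $c_0>0$, independent of $h$, and closed sublevel sets $\mathcal V_h$ of $V$ such that
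\begin{equation}
\{\|x\|_r\le c_0h\}\subset\mathcal V_h\subset\{\|x\|_r<h\}. \tag{5}
\end{equation}

\subsection{Auxiliary Results}

\textbf{Lemma 2 \cite{Davy}, \cite[Chapter 2]{Aubin}} \textit{Let $\mathcal F$ be a bounded regular map on $\mathbb R^N$. The solutions of $\dot y\in\mathcal F(y)$ on $[0,T]$ from a given point form a nonempty compact connected subset of $C([0,T],\mathbb R^N)$, which depends upper semicontinuously on that point. Consequently, the solutions starting in a connected set form a connected set.}

\textbf{Lemma 3} \textit{Let the matrix $Z$ have no eigenvalues on the imaginary axis, and let $w=w_++w_-$ be the splitting into its unstable and stable subspaces. There are a norm with $|w|_Z=\max\{|w_+|_Z,|w_-|_Z\}$ and a number $\varepsilon_Z>0$ with the following property. If $\beta,\rho>0$ and
$$
|w_-(0)|_Z<\rho,\qquad |w|_Z\le\rho\ \text{ and }\ |\dot w-\beta Zw|\le\beta\varepsilon_Z\rho\ \text{ on }[0,T],
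$$
then $|w_-(t)|_Z<\rho$ for $t\le T$ and $|w_+(t)|_Z<\rho$ for $t<T$.}

\textbf{Proof of Lemma 3}
The Lyapunov equations on the two subspaces give inner-product norms such that $\pm\frac{d}{dt}|w_\pm|_Z\ge\beta(c|w_\pm|_Z-C\varepsilon_Z\rho)$ wherever $w_\pm\ne0$. Take $\varepsilon_Z=c/(4C)$. Above the level $\rho/2$, the function $|w_-|_Z$ strictly decreases and $|w_+|_Z$ strictly increases. So the first never reaches $\rho$. If the second equalled $\rho$ before time $T$, it would exceed $\rho$ immediately afterwards. \hfill$\blacksquare$

\section{Main result}

\subsection{Lower Bounds on the Settling Time}

We let the parameter grow along a ray $\theta=\lambda e$, $\lambda>0$, and write $\psi=\phi^Te$. It is always assumed that $\psi(0)=0$.

\textbf{Definition 3} \textit{A compact neighborhood $\mathcal N$ of the origin is a barrier for $(\lambda\psi,M,T)$ if there is a compact connected set $\Gamma\subset\mathcal N$, containing $0$ and a point of $\partial\mathcal N$, with the following property. Every solution $x:[0,T]\to\mathcal N$ of
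\begin{equation}
\dot x=Ax+B(\lambda\psi(x)+v(t)),\qquad |v(t)|\le M,\quad x(0)\in\Gamma, \tag{6}
\end{equation}
that meets $\partial\mathcal N$ satisfies $x(T)\ne0$.}

A barrier is a property of the plant alone. The next lemma turns it into a bound for any controller.

\textbf{Lemma 4} \textit{Let A.1 hold and let $\mathcal N$ be a barrier for $(\lambda\psi,M,T)$. Let $\Omega\subset\mathbb R^p$ be a compact set such that:
\begin{itemize}
\item[(a)] $|u|\le M$ for all $(u,w)\in\mathcal C(x,\omega)$ with $(x,\omega)\in\mathcal N\times\Omega$;
\item[(b)] whenever $t\le T$ and $x$ stays in $\mathcal N$ on $[0,t]$, the solutions $\omega$ of (2) stay in $\Omega$ on $[0,t]$.
\end{itemize}
Then $T_{\lambda e}(x_0,\omega_0)\ge T$ for some $x_0\in\mathcal N$.}

\textbf{Proof of Lemma 4}
Take a closed ball in $\mathbb R^{n+p}$ whose interior contains $\mathcal N\times\Omega$. Composing the right-hand side of the closed loop with the projection onto this ball gives a bounded regular map. Let $\mathcal S$ be the set of its solutions on $[0,T]$ that start in $\Gamma\times\{\omega_0\}$. By Lemma 2, $\mathcal S$ is connected.

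An element of $\mathcal S$ solves (1), (2) until it reaches the boundary of the ball. If its component $x$ stays in $\mathcal N$, then by (b) this never happens, and by (a) $x$ solves (6).

Let $\mathcal S_1$ consist of the elements for which $x$ stays in the interior of $\mathcal N$, and $\mathcal S_2$ of those for which $x$ leaves $\mathcal N$. These sets are disjoint and open in $\mathcal S$. The resting solution from A.1 stays in $\{0\}\times\Omega$, so it belongs to $\mathcal S_1$. Also $\mathcal S_1\ne\mathcal S$, because $\Gamma$ meets $\partial\mathcal N$. By connectedness, some element of $\mathcal S$ lies in neither set. It is a closed-loop solution that stays in $\mathcal N$ and meets $\partial\mathcal N$, so $x(T)\ne0$. \hfill$\blacksquare$

We construct barriers for two kinds of uncertainty. The first is sign definite.

\textbf{Lemma 5} \textit{If $\lambda\psi(x)\ge M+5h^{1+\nu}$ for $h/2\le\|x\|_r\le h$, then $\{\|x\|_r\le h\}$ is a barrier for $(\lambda\psi,M,T)$ for every $T$.}

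\textbf{Proof of Lemma 5}
Take $\Gamma=\{sB:0\le s\le h\}$. In the variables $z=D_r(h)^{-1}x$ and $\tau=h^\nu t$, the system (6) gives $dz_i/d\tau=z_{i+1}$ for $i<n$, and $dz_n/d\tau\ge5$ when $1/2\le\|z\|_r\le1$.

Suppose that a solution with $\|z\|_r\le1$ has $\|z(\tau_1)\|_r=1$ and ends at the origin. Let $\tau_2$ be the first time after $\tau_1$ at which $\|z\|_r=1/2$. Then $\tau_2-\tau_1\le2/5$. Therefore $|z_i(\tau_1)|\le2^{-r_i}+2/5<1$ for $i<n$, and $z_n(\tau_1)<z_n(\tau_2)\le1/2$. It follows that $z_n(\tau_1)=-1$. Since $z_n(0)\ge0$, we have $\tau_1>0$. But $z_n$ strictly increases near $\tau_1$, so $z_n<-1$ just before $\tau_1$, a contradiction. \hfill$\blacksquare$

The second kind includes every nonzero linear form.

\textbf{Definition 4} \textit{The function $\psi$ has relative degree $k\in\{1,\dots,n\}$ if near the origin it is of class $C^k$ and depends only on $x_1,\dots,x_j$, where $j=n-k+1$, and $\partial_j\psi(0)\ne0$. It is hyperbolic if, in addition, the polynomial $\sum_{i=1}^j\partial_i\psi(0)s^{i-1}$ has no roots on the imaginary axis.}

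For such $\psi$ we always multiply $e$ by a nonzero constant so that $\partial_j\psi(0)=\sigma$, where $\sigma=-1$ if $4$ divides $k$ and $\sigma=1$ otherwise. Then $s^k-\sigma$ has no roots on the imaginary axis, and it has a root with positive real part.

\textbf{Lemma 6} \textit{Let $\psi$ have relative degree $k$. For each $T$ there are $h_1,L_0,C_2>0$ such that $(\lambda\psi,M,T)$ has a barrier inside $\{|x|\le h\}$ whenever
$$
M>0,\qquad 0<h\le h_1,\qquad \lambda\ge L_0\max\{1,(M/h)^k\}.
$$
If $\psi$ is hyperbolic, the constants do not depend on $T$. If $\psi=\sigma x_1$ near the origin, then $|x_i|\le C_2M\lambda^{-(n-i+1)/n}$ on this barrier.}

\textbf{Proof of Lemma 6}
Put $\eta=(x_1,\dots,x_{j-1})$, which is absent if $j=1$. Put $\xi_1=\psi(x)$ and $\xi_{i+1}=D\xi_i(x)Ax$ for $i<k$. By induction, $\xi_i$ is of class $C^{k-i+1}$, vanishes at the origin, depends only on $x_1,\dots,x_{j+i-1}$, and satisfies $\partial_{j+i-1}\xi_i=\partial_j\psi=:m(x)$. Hence $x\mapsto(\eta,\xi)$ is a $C^1$ diffeomorphism near the origin. In these coordinates (6) reads
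$$
\dot\eta=Q\eta+f(\eta,\xi_1),\qquad \dot\xi_i=\xi_{i+1}\ (i<k),\qquad \dot\xi_k=g(x)+m(x)(\lambda\xi_1+v).
$$
Here $g(x)=D\xi_k(x)Ax=O(|x|)$ and $f=O(|\xi_1|)+o(|\eta|)$. The eigenvalues of $Q$ are the roots of the polynomial in Definition 4. With $w_i=\lambda^{-(i-1)/k}\xi_i$ we obtain
\begin{equation}
\dot w=\lambda^{1/k}\left(Zw+(0,\dots,0,\Delta)^T\right),\qquad \Delta=(m-\sigma)w_1+\frac{g+mv}{\lambda}, \tag{7}
\end{equation}
where $Z$ is the companion matrix of $s^k-\sigma$.

Choose $h_1$ so small that on $\{|x|\le h_1\}$ the coordinates are valid, $|m|\le2$ and $|(m-\sigma)w_1|\le\frac12\varepsilon_Z|w|_Z$. In the hyperbolic case require also $|f|\le C|\xi_1|+\frac12\varepsilon_Q|\eta|_Q$. Define
$$
\rho=\frac{6M}{\varepsilon_Z\lambda},\qquad \mathcal N=\{x:\ |w|_Z\le\rho,\ |\eta|_*\le C_1\rho\},
$$
where $|\cdot|_*=|\cdot|_Q$ in the hyperbolic case and $|\cdot|_*=|\cdot|$ otherwise.

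Since $|\xi_1|\le C\rho$ on $\mathcal N$, the constant $C_1$ can be fixed as follows. In the hyperbolic case, take it so large that $|f|\le\varepsilon_QC_1\rho$ on $\mathcal N$. This choice does not involve $T$. Otherwise, use $|\dot\eta|\le C(|\eta|+\rho)$ and take $C_1=e^{CT}$.

The inequalities defining $\mathcal N$ imply
\begin{equation}
|\eta|\le C_2M\lambda^{-1},\qquad |\xi_i|\le C_2M\lambda^{-(k-i+1)/k}. \tag{8}
\end{equation}
For $L_0\ge1$ this gives $|(\eta,\xi)|\le CM\lambda^{-1/k}\le CL_0^{-1/k}\min\{M,h\}$. So for large $L_0$ the set $\mathcal N$ is a well-defined compact neighborhood of the origin inside $\{|x|\le h\}$, and $|g|\le M$ on it. Consequently $|\Delta|\le\frac12\varepsilon_Z\rho+3M/\lambda=\varepsilon_Z\rho$ on $\mathcal N$.

Let $\bar w$ be a vector in the unstable subspace of $Z$ with $|\bar w|_Z=1$, and put $\Gamma=\{\eta=0,\ w=s\bar w,\ 0\le s\le\rho\}$. Consider a solution of (6) in $\mathcal N$. Lemma 3 applied to (7) gives $|w|_Z<\rho$ on $[0,T)$. Also $|\eta|_*<C_1\rho$ on $[0,T)$, by Lemma 3 in the hyperbolic case and by Gronwall's inequality otherwise. The solution can therefore meet $\partial\mathcal N$ only at time $T$, and then $x(T)\neq0$. The last claim is (8) with $k=n$ and $\xi=\sigma x$. \hfill$\blacksquare$

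The first theorem requires no orders.

\textbf{Theorem 1} \textit{Let $\psi=\phi^Te$ vanish at the origin, and let it either be positive definite near the origin or have a relative degree. Then for every controller satisfying A.1 and A.2,
$$
\lim_{R\to\infty}\mathcal T(R,\omega_0)=\infty.
$$
The same holds if the initial states are restricted to any neighborhood of the origin.}

\textbf{Proof of Theorem 1}
Fix $T$, let $d_0$ be the bound on $|\omega|$ from A.2, and put $\Omega=\{|\omega|\le d_0+1\}$. Let $M>0$ bound $\mathcal C$ on $\{|x|\le1\}\times\Omega$. We claim that for small $h$, no input with $|x|\le h$ drives $\omega$ to $\partial\Omega$ within time $T$.

Otherwise there are inputs bounded by $h_i\to0$ and solutions $\omega_i$ that first reach $\partial\Omega$ at times $t_i\le T$. Extend them as constants after $t_i$. They are $M$-Lipschitz, so along a subsequence $\omega_i\to\bar\omega$ uniformly and $t_i\to\bar t>0$. Since $\mathcal C$ is regular, the convergence theorem for differential inclusions \cite[Chapter 1]{Aubin} shows that $\bar\omega$ solves (2) with $x\equiv0$ on $[0,\bar t)$. Thus $|\bar\omega(\bar t)|\le d_0$, whereas $|\omega_i(t_i)|=d_0+1$. This contradiction proves the claim.

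Fix such an $h\le1$, as small as desired. By Lemma 5 or Lemma 6, for all large $\lambda$ there is a barrier for $(\lambda\psi,M,T)$ inside $\{|x|\le h\}$. Lemma 4 gives $T_{\lambda e}(x_0,\omega_0)\ge T$ for some $|x_0|\le h$. Since $T$ was arbitrary, the theorem follows. \hfill$\blacksquare$

\textbf{Remark 1} Let $\phi(0)=0$ and consider a continuous controller of the form used in \cite{ZEP}, where $\dot\omega$ depends on $x$ only. It satisfies A.2 at every $\omega_0$. It satisfies A.1 at the value that $\omega$ has when any one solution settles. Hence, for the plants of Theorem 1, no such controller gives output fixed-time stability with one bound for all $\theta$. This applies to the plant of Example 4 in \cite{ZEP}, whose regressor contains $x_2$.

To obtain a rate, we use one of the following conditions.

\textbf{(C.1)} $\|\cdot\|=\|\cdot\|_r$, $0<a\le1+\nu$, and $\psi(x)\ge c_\psi\|x\|_r^\delta$ near the origin for some $c_\psi,\delta>0$.

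\textbf{(C.2)} $\|\cdot\|=\|\cdot\|_r$, $a=1+\nu$, $\delta=r_1$, and $\psi(x)=\pm x_1$ near the origin.

\textbf{(C.3)} $\|\cdot\|=|\cdot|$, $0<a<1$, $\delta=1$, and $\psi$ has relative degree one and is hyperbolic.

For a $C^1$ function $\psi$ with $\psi(0)=0$, the requirement in C.3 holds for an open dense set of gradients at the origin. For the linear plant $\phi(x)=x$, it holds when $e$ is the coefficient vector of $(s+1)^{n-1}$.

\textbf{Lemma 7} \textit{Let one of C.1--C.3 hold. For every $G>0$ there are $L>0$ and $h_*\in(0,1]$ such that $(\lambda\psi,Gh^a,T)$ has a barrier inside $\{\|x\|\le h\}$ for all $T>0$, $h\in(0,h_*]$ and $\lambda\ge Lh^{a-\delta}$.}

\textbf{Proof of Lemma 7}
Under C.1 we have $h^{1+\nu}\le h^a$, so Lemma 5 applies with $L=2^\delta(G+5)/c_\psi$. Under C.3, Lemma 6 applies with $k=1$ and $L=L_0\max\{1,G\}$.

Under C.2 we have $a-\delta=n\nu<0$, and $\psi$ is hyperbolic with $k=n$. If $L\ge L_0\max\{1,(G/h_1)^n\}$, then Lemma 6, used with the radius $h_1$, gives a barrier. If also $L\ge\max\{1,(C_2G)^n\}$, then on this barrier
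$$
|x_i|\le C_2GL^{-1/n}h^{1+\nu-(n-i+1)\nu}\le h^{r_i},
$$
that is, $\|x\|_r\le h$. \hfill$\blacksquare$

\textbf{Theorem 2} \textit{Let $\psi=\phi^Te$ vanish at the origin and satisfy one of C.1--C.3. Let the controller have orders $(a,b)$ at $\omega_0$ in the corresponding norm.
\begin{itemize}
\item[(1)] If $\delta>a$, then for all large $R$
\begin{equation}
\mathcal T(R,\omega_0)\ge cR^{\,b/(\delta-a)}. \tag{9}
\end{equation}
\item[(2)] If C.1 holds with $\delta\le a$, then for each sufficiently large $\lambda$ the function $T_{\lambda e}(\cdot,\omega_0)$ is unbounded on every neighborhood of the origin.
\end{itemize}}

\textbf{Proof of Theorem 2}
Take $G,K,d,\bar h,S,\Omega$ from Definition 2 and $L,h_*$ from Lemma 7. Let $h\le\min\{\bar h,h_*\}$ and $T=d/(2Kh^b)$. As long as $\|x\|\le h$, $\omega\in\Omega$ and $t\le T$, the inequalities (3) give $|u|\le Gh^a$ and $S(\omega(t))\le S(\omega_0)+d/2$. So $\omega$ cannot leave $\Omega$, and Lemmas 4 and 7 yield
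\begin{equation}
\sup_{\|x_0\|\le h}T_{\lambda e}(x_0,\omega_0)\ge\frac{d}{2Kh^b}\qquad\text{whenever }\lambda\ge Lh^{a-\delta}. \tag{10}
\end{equation}
For the first claim take $\lambda=R/|e|$ and $h=(L/\lambda)^{1/(\delta-a)}$. For the second, fix $\lambda\ge L$ and let $h\to0$. \hfill$\blacksquare$

\textbf{Remark 2} The proof does not use that $R$ is unknown to the designer. A known bound on $|\theta|$ helps against (10) only if the constants in Definition 2 are tuned to it.

\subsection{Adaptive Control Design with the Optimal Exponent}

Let $u_0$, $V$ and $\Lambda$ be given by Lemma 1. Let $F:[0,\infty)\to[1,\infty)$ be continuous, nondecreasing and unbounded. Let $\kappa:[0,\infty)\to[0,1]$ be continuous, nondecreasing and zero exactly at $0$. For $\omega\in\mathbb R$ define
\begin{equation}
\begin{aligned}
&u=u_0(x)-\frac{P^2\,\partial_nV(x)}{P\,|\partial_nV(x)|+\Lambda(x)/2},\qquad \dot\omega=\kappa(\|x\|_r),\\
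&P=F(|\omega|)\left(\|x\|_r^a+(1+V(x))|\phi(x)|\right),
\end{aligned} \tag{11}
\end{equation}
with $u=0$ at $x=0$. This controller has the general form considered in \cite{ZEP}, and it uses no bound on $\theta$.

\textbf{Theorem 3} \textit{Let (4) hold, $0<a\le1+\nu$ and $\delta>a$. Then the controller (11) is continuous. For every $\theta$, all solutions are bounded and $x=0$ is stable. Moreover, the following bounds hold for all $R\ge1$, $|\theta|\le R$, $x_0\in\mathbb R^n$ and $\omega_0\in\mathbb R$.
\begin{itemize}
\item[(1)] For $b>0$, $F(s)=\exp(s)$ and $\kappa(s)=\min\{s,1\}^b$, the controller has orders $(a,b)$ in $\|\cdot\|_r$ at every $\omega_0$, and
$$
T_\theta(x_0,\omega_0)\le CR^{\,b/(\delta-a)}.
$$
\item[(2)] For any $\varrho\in\mathcal K_\infty$, the functions $F$ and $\kappa$ can be chosen so that $T_\theta(x_0,\omega_0)\le C\varrho(R)$.
\end{itemize}}

\textbf{Proof of Theorem 3}
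Since $|u-u_0|\le P$, we have $u=O(\|x\|_r^a)$ as $x\to0$, locally uniformly in $\omega$. This gives the continuity and the orders.

Call a state dominated if $R|\phi(x)|\le P$. At a dominated state with $x\ne0$, writing $\zeta=P|\partial_nV|$, we have
\begin{equation}
\dot V\le-\Lambda+\zeta-\frac{\zeta^2}{\zeta+\Lambda/2}\le-\frac\Lambda2. \tag{12}
\end{equation}
Hence a time interval on which the state is dominated and $x\neq0$ has length at most
$$
T_0=\frac2{c_\Lambda}\left(\frac1{1-\alpha_1}+\frac1{\alpha_2-1}\right).
$$
Let $J$ be the least nonnegative integer with $F(J)\ge R$, and put
$$
\ell_i=\min\left\{1,\left(\frac{F(i)}{c_\phi R}\right)^{1/(\delta-a)}\right\},\qquad i=0,1,\dots
$$
By (4) and (11), the state is dominated in each of three cases:
\begin{itemize}
\item $V(x)\ge R$;
\item $|\omega|\ge J$;
\item $|\omega|\ge i$ and $\|x\|_r\le\ell_i$.
\end{itemize}
The first case gives $V\le\max\{V(x_0),R\}$. Since $|\dot\omega|\le1$, all solutions are forward complete. The third case with $i=0$ shows that $V$ does not increase near $x=0$. So $x=0$ is stable and is never left, and $\omega$ is constant once it is reached.

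Let $t_*\le\infty$ be the first time at which $x=0$. As $\omega$ is nondecreasing, the times $t<t_*$ at which it belongs to a given interval form an interval. The two half-lines $|\omega|\ge J$ take time at most $T_0$ each.

Suppose now that $\omega$ lies in $[i,i+1]$ or in $[-i-1,-i]$, where $0\le i<J$. By (5) and (12), $x$ cannot leave $\mathcal V_{\ell_i}$ during this period, and it spends time at most $T_0$ there. Outside $\mathcal V_{\ell_i}$ we have $\dot\omega\ge\kappa(c_0\ell_i)$, so the time spent outside is at most $1/\kappa(c_0\ell_i)$. Therefore
\begin{equation}
t_*\le2(J+1)T_0+2\sum_{i=0}^{J-1}\frac1{\kappa(c_0\ell_i)}. \tag{13}
\end{equation}
In particular, $\omega$ is bounded.

For the first claim, $J\le1+\ln R$ and
$$
\frac1{\kappa(c_0\ell_i)}\le c_0^{-b}\left(1+(c_\phi R)^{b/(\delta-a)}\exp\left(-\frac{ib}{\delta-a}\right)\right).
$$
Summing the geometric series in (13) gives the bound.

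For the second claim, normalize $\varrho(1)=1$ and take $F(s)=\varrho^{-1}(1+s^2)$. Then $J\le1+\sqrt{\varrho(R)}$ and $\ell_0=(c_\phi R)^{-1/(\delta-a)}$. Define $\kappa(0)=0$ and
$$
\kappa\left(c_0(c_\phi s)^{-1/(\delta-a)}\right)=\varrho(s)^{-1/2},\qquad s\ge1,
$$
with $\kappa=1$ for all larger arguments. Since $\ell_i\ge\ell_0$, each term of the sum in (13) is at most $\sqrt{\varrho(R)}$. Hence $t_*\le C\varrho(R)$. \hfill$\blacksquare$

The second claim shows that, for these regressors, no rate can be added to Theorem 1. The first shows that Theorem 2 is sharp.

\textbf{Corollary 1} \textit{Let $b>0$ and fix $\omega_0$ for each controller.
\begin{itemize}
\item[(1)] Let (4) and one of C.1, C.2 hold with the same $\delta>a$. Then the optimal growth of $\mathcal T(R,\omega_0)$ among controllers of orders $(a,b)$ in $\|\cdot\|_r$ is $R^{b/(\delta-a)}$, up to constant factors.
\item[(2)] Let $\phi(x)=O(|x|)$ near the origin and let C.3 hold, as it does for $\phi(x)=x$. Then the infimum of the exponents $\beta$ for which some controller of Euclidean orders $(a,b)$ has $\mathcal T(R,\omega_0)=O(R^\beta)$ equals $b/(1-a)$.
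\end{itemize}}

\textbf{Proof of Corollary 1}
The first claim combines Theorems 2 and 3. In the second, the lower bound is Theorem 2. For the upper bound, note that $\|x\|_r^{r_1}\le|x|\le\sqrt n\|x\|_r$ near the origin. So (4) holds with $\delta=1$, and orders $(ar_1,br_1)$ in $\|\cdot\|_r$ imply Euclidean orders $(a,b)$. For $\nu$ close to $0$ we have $ar_1\le1+\nu$, and Theorem 3 gives the exponent $br_1/(1-ar_1)$. It tends to $b/(1-a)$ as $\nu\to0$. \hfill$\blacksquare$

\subsection{Exact Settling-Time Order of the Gradient Scheme}

Let $u_{FTS}$ be continuous and $r$-homogeneous of degree $1+\nu$. Let $V_{FTS}$ be a positive definite $C^1$ function, $r$-homogeneous of degree $\mu>1$, with negative definite derivative along $Ax+Bu_{FTS}(x)$. The scheme of \cite{ZEP} is
\begin{equation}
u=u_{FTS}(x)-\phi(x)^T\omega,\qquad \dot\omega=\gamma\,\phi(x)\,\partial_nV_{FTS}(x),\qquad\gamma>0. \tag{14}
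\end{equation}
Theorem 6 of \cite{ZEP} gives finite-time stability in $x$ when the bound (4) holds globally with $\delta>\nu+r_{\max}$. The first claim below refines that argument. The other two show that the refinement is final.

\textbf{Theorem 4} \textit{Let (4) hold, and put $a=1+\nu=\nu+r_{\min}$ and $b=\delta+\mu-1$.
\begin{itemize}
\item[(1)] If $\delta>a$, then (14) has orders $(a,b)$ in $\|\cdot\|_r$. All solutions are bounded and settle in finite time, $x=0$ is stable, and $\mathcal T(R,0)\le CR^{1+b/(\delta-a)}$ for $R\ge1$.
\item[(2)] If $\delta>a$ and C.1 or C.2 holds with this $\delta$, then $\mathcal T(R,0)\ge cR^{1+b/(\delta-a)}$ for all large $R$.
\item[(3)] If $0<\delta\le a$ and $\phi(x)=\|x\|_r^\delta$, then for each large $\theta>0$ the function $T_\theta(\cdot,0)$ is unbounded on every neighborhood of the origin.
\end{itemize}}

\textbf{Proof of Theorem 4}
By homogeneity, $|u_{FTS}|\le G_0\|x\|_r^a$ and $|\partial_nV_{FTS}|\le C\|x\|_r^{\mu-1}$. Thus $|\dot\omega|\le K\|x\|_r^b$ for $\|x\|_r\le1$, and (14) has orders $(\min\{a,\delta\},b)$. The third claim now follows from the second claim of Theorem 2, applied with the orders $(\delta,b)$.

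Let $\delta>a$. The function $E=V_{FTS}+|\theta-\omega|^2/(2\gamma)$ satisfies $\dot E\le-c\|x\|_r^{\mu+\nu}$. So solutions are bounded, and $|\theta-\omega|\le\Theta:=\max\{1,\sqrt{2\gamma E(0)}\}$. For $\|x\|_r\le1$,
$$
\dot V_{FTS}\le-c\|x\|_r^{\mu+\nu}+C\Theta\|x\|_r^b,\qquad b-(\mu+\nu)=\delta-a.
$$
Hence $\dot V_{FTS}\le-cV_{FTS}^{1+\nu/\mu}$ for $\|x\|_r\le h:=c\,\Theta^{-1/(\delta-a)}\le1$. This gives stability. The sublevel set $\mathcal V_h$ of $V_{FTS}$ from (5) is never left, and from it $x$ settles within a constant time. The inequality for $\dot E$ bounds the time spent outside $\mathcal V_h$ by $CE(0)h^{-(\mu+\nu)}$. For $|x_0|\le1$, $\omega_0=0$ and $|\theta|\le R$ we have $E(0)\le CR^2$ and $\Theta\le CR$. Therefore
$$
\mathcal T(R,0)\le CR^{2+(\mu+\nu)/(\delta-a)}=CR^{1+b/(\delta-a)}.
$$

For the second claim, take $L$ from Lemma 7 with $G=G_0+1$, and put
$$
\lambda=\frac R{|e|},\qquad h=\left(\frac L\lambda\right)^{1/(\delta-a)},\qquad d=\frac{h^{a-\delta}}{c_\phi}=\frac{\lambda}{c_\phi L},\qquad\Omega=\{|\omega|\le d\}.
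$$
Let $R$ be large. For $\|x\|_r\le h$ and $\omega\in\Omega$ we have $|u|\le G_0h^a+c_\phi h^\delta d=Gh^a$ and $|\dot\omega|\le Kh^b$. So Lemma 4 applies with $T=d/(2Kh^b)=cR^{1+b/(\delta-a)}$. \hfill$\blacksquare$

The proof explains the extra factor $R$. The estimate in (14) must travel a distance of order $R$ before it affects the control at the critical scale. The gain in (11) doubles after a displacement of order one.

\textbf{Remark 3} The fixed-time scheme in Theorem 7 of \cite{ZEP} replaces $\omega$ in the control by $\theta_{\max}\arctan\omega$ and multiplies the update law by $\theta_{\max}^{-1}\mathrm{diag}\{1+\omega_i^2\}$. Let $\theta_{\max}=R$. Suppose that $\gamma$ and the nominal pair do not depend on $R$, and that this pair is homogeneous near the origin as above. On $\Omega=\{|\omega|\le d/R\}$, whose radius is constant, we again have $|u|\le Gh^a$, and now $|\dot\omega|\le Ch^b/R$. Hence the lower bound in the second claim of Theorem 4 holds for that scheme too.

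\textbf{Example 1}
For $\dot x=\theta x+u$, take $\nu=-1/2$, $V_{FTS}=x^2/2$ and $\gamma=1$. The scheme (14) becomes
$$
u=-\lceil x\rfloor^{1/2}-\omega x,\qquad\dot\omega=x^2.
$$
Here C.2 holds with $a=1/2$ and $\delta=1$, and $b=2$. The worst-case settling time has order $R^5$. No controller with these orders does better than $R^4$, and (11) attains $R^4$. For the double integrator with $\phi(x)=x_1$, $\nu=-1/2$ and $\mu=5/2$, we have $\delta=3/2$ and $b=3$. The gradient scheme then has order $R^4$, and the optimum is $R^3$.

Lemma 4 produces one slow solution and says nothing about how many there are. For a suitable regressor satisfying (4), the full delay occurs on an open set of fixed relative size.

\textbf{Example 2}
Let $q=1$, $0<a\le1+\nu$, $\delta>a$ and $z^*=(1,0,\dots,0)^T$. Put $y(z)=\sum_{i=1}^n l_i(z_i-z_i^*)$, where $\sum_i l_is^{i-1}=(s+1)^{n-1}$. Take a continuous function $\chi$ supported in $\{1/2<\|z\|_r<2\}$ with $\chi=-y$ near $z^*$. The regressor
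$$
\phi(x)=\sum_{i\ge0}4^{-i\delta}\chi(D_r(4^i)x)
$$
is continuous and satisfies (4), since its terms have disjoint supports.

For $h=4^{-i}$, let $z=D_r(h)^{-1}x$ and $\tau=h^\nu t$, and let $\eta$ consist of the first $n-1$ components of $z-z^*$. Near $z^*$,
$$
\left|\frac{d\eta}{d\tau}-Q\eta\right|\le|y|,\qquad \frac{dy}{d\tau}=h^{-1-\nu}(u-\theta h^\delta y)+O(|\eta|+|y|),
$$
with $Q$ Hurwitz. Fix $\rho$ so small that these relations hold on the closure of $\mathcal O=\{z:|y|<\rho,\ |\eta|_Q<\rho/\varepsilon_Q\}$.

Consider any controller of orders $(a,b)$ in $\|\cdot\|_r$ at $\omega_0$, and let $h$ be small. As in the proof of Theorem 2, $|u|\le G(2h)^a$ while $z$ stays in the closure of $\mathcal O$ and $t\le T=d/(2K(2h)^b)$. If $\theta\ge Lh^{a-\delta}$ and $|y|\ge\rho/2$, then
$$
\frac{d|y|}{d\tau}\le-h^{a-1-\nu}\left(L\rho/2-2^aG\right)+C\rho<0
$$
for large $L$, because $h^{a-1-\nu}\ge1$. Together with Lemma 3 for $\eta$, this shows that $z$ cannot leave $\mathcal O$ before time $T$.

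For large $\theta$, choose the smallest $h=4^{-i}$ with $\theta\ge Lh^{a-\delta}$. Then every solution starting in $D_r(h)\mathcal O$ needs time at least $c\,\theta^{b/(\delta-a)}$ to settle. This set fills a fixed fraction of the volume of $\{\|x\|_r\le2h\}$.

\section{Conclusions}

For the plants and controllers considered here, the settling time can be independent of the initial state, but not of the unknown parameter. Under C.1 or C.2, with a regressor of the same order $\delta>a$, its optimal growth is $R^{b/(\delta-a)}$, and the gradient scheme loses exactly one power of $R$. For linear plants with Euclidean orders, the optimal exponent is $b/(1-a)$ as an infimum. Whether it is attained for $n\ge2$ remains open. Also open are the optimal Euclidean exponents for uncertainties of higher relative degree and the case of hybrid controllers, to which the connectedness argument does not apply.

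\begin{thebibliography}{99}

\bibitem{Polyakov} A.~Polyakov, \emph{Nonlinear feedback design for fixed-time stabilization of linear control systems}, IEEE Transactions on Automatic Control, vol. 57(8), pp. 2106--2110, 2012.

\bibitem{Hong} Y.~Hong, J.~Wang and D.~Cheng, \emph{Adaptive finite-time control of nonlinear systems with parametric uncertainty}, IEEE Transactions on Automatic Control, vol. 51, pp. 858--862, 2006.

\bibitem{Sun} Z.-Y.~Sun, Y.~Shao and C.-C.~Chen, \emph{Fast finite-time stability and its application in adaptive control of high-order nonlinear system}, Automatica, vol. 106, pp. 339--348, 2019.

\bibitem{ZEP} K.~Zimenko, D.~Efimov and A.~Polyakov, \emph{Adaptive finite-time and fixed-time control design using output stability conditions}, arXiv:2105.07893, 2021.

\bibitem{CML} E.~Cruz-Zavala, J.A.~Moreno and A.~Lor\'ia, \emph{On composite adaptive continuous finite-time control of a class of Euler--Lagrange systems}, arXiv:2605.08751, 2026.

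\bibitem{Song} Y.~Song, Y.~Wang, J.~Holloway and M.~Krsti\'c, \emph{Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time}, Automatica, vol. 83, pp. 243--251, 2017.

\bibitem{Hua} C.~Hua, P.~Ning and K.~Li, \emph{Adaptive prescribed-time control for a class of uncertain nonlinear systems}, IEEE Transactions on Automatic Control, vol. 67(11), pp. 6159--6166, 2022.

\bibitem{Bingol} \"O.~Bing\"ol, \emph{From asymptotic to designer-assigned-time control: a review of stability notions, design mechanisms, and controller architectures}, arXiv:2610.11964, 2026.

\bibitem{Aldana} R.~Aldana-L\'opez, R.~Seeber, H.~Haimovich and D.~G\'omez-Guti\'errez, \emph{On inherent limitations in robustness and performance for a class of prescribed-time algorithms}, Automatica, vol. 158, 111284, 2023.

\bibitem{AbdelAal} O.F.~Abdel Aal, J.~Chen, J.~Viola and Y.~Chen, \emph{Fundamental limits of prescribed-time regulation: gain budgets, accuracy frontiers, and arrival costs}, arXiv:2610.17484, 2026.

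\bibitem{Wazewski} T.~Wa\.zewski, \emph{Sur un principe topologique de l'examen de l'allure asymptotique des int\'egrales des \'equations diff\'erentielles ordinaires}, Ann. Soc. Polon. Math., vol. 20, pp. 279--313, 1947.

\bibitem{Krstic} M.~Krsti\'c, \emph{Invariant manifolds and asymptotic properties of adaptive nonlinear stabilizers}, IEEE Transactions on Automatic Control, vol. 41(6), pp. 817--829, 1996.

\bibitem{Corless} M.~Corless and G.~Leitmann, \emph{Continuous state feedback guaranteeing uniform ultimate boundedness for uncertain dynamic systems}, IEEE Transactions on Automatic Control, vol. 26(5), pp. 1139--1144, 1981.

\bibitem{DADS} I.~Karafyllis and M.~Krsti\'c, \emph{Deadzone-adapted disturbance suppression control for global practical IOS and zero asymptotic gain to matched uncertainties}, Systems \& Control Letters, vol. 185, 2024.

\bibitem{APA} V.~Andrieu, L.~Praly and A.~Astolfi, \emph{Homogeneous approximation, recursive observer design, and output feedback}, SIAM Journal on Control and Optimization, vol. 47(4), pp. 1814--1850, 2008.

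\bibitem{Davy} J.L.~Davy, \emph{Properties of the solution set of a generalized differential equation}, Bull. Austral. Math. Soc., vol. 6, pp. 379--398, 1972.

\bibitem{Aubin} J.-P.~Aubin and A.~Cellina, \emph{Differential Inclusions}, Springer, 1984.

\end{thebibliography}
\end{document}
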